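\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{Assumption}{Assumption}
\newcommand{\ii}{\mathrm i}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\supp}{\operatorname{supp}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}

\begin{document}
\title{When is exogeneity testable in the stationary functional linear regression model?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether joint stationarity of regressor and instrument makes exogeneity testable in the Gaussian functional linear regression model with unrestricted slope function. For periodic processes it does. For a regressor with a known covariance function and a spectral density, the answer depends on the variance $\kappa$ of the best linear unbiased estimator of a constant mean from one curve. If $\kappa>0$, as for Mat\'ern covariances, an explicit test holds its level for every slope function and attains the optimal separation rate $n^{-1/2}$. If $\kappa=0$, as for the squared exponential covariance, there are fixed alternatives against which no test has power above its size at any sample size, and we characterize them among those with a continuous spectrum when the spectral density is positive. If the covariance function is unknown, the same impossibility occurs even for Mat\'ern regressors.
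\end{abstract}

\noindent Keywords and Phrases: conditional independence, de Branges space, endogeneity, instrumental variable, Krein's alternative, minimax testing

\section{Introduction}

If a functional regressor $X$ is correlated with the error, the slope function has to be estimated with the help of an instrument $W$, see \cite{FV15} and \cite{Joh16}. To decide whether this is necessary, Dorn, Birke and Jentsch \cite{DBJ} proposed a functional counterpart of the Hausman test \cite{Hau78} and studied its limit under a fixed null distribution. Following \cite{Joh16}, they assume that $(X,W)$ is stationary, in order to estimate the covariance operators. The recent identification-robust tests in \cite{Seo26} concern a specified slope function. Under the hypothesis of exogeneity, in contrast, the slope is an infinite-dimensional nuisance parameter.

It is not clear that any useful test can hold its level over such a hypothesis. For Gaussian data, exogeneity amounts to conditional independence of the response $Y$ and $W$ given $X$. Lundborg, Shah and Peters \cite{LSP22}, continuing \cite{SP20}, showed that no test of Gaussian conditional independence has power above its size if the conditioning variable is infinite-dimensional, even if its law is known. However, their null distributions need not be jointly stationary. Stationarity might therefore be the very assumption that makes exogeneity testable. The following elementary observation supports this idea.

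\begin{prop}\label{periodic}
In the Gaussian model \eqref{model} below, let $(X,W)$ be stationary and $1$-periodic. For every $\gamma\in(0,1)$, there are tests of exogeneity that have level $\gamma$ for all sample sizes, slopes and covariances, and are consistent whenever the instrument is relevant.
\end{prop}

The analysis in \cite{DBJ} uses the Fourier basis as eigenbasis. By Mercer's theorem this forces $X(0)=X(1)$, so it belongs to the periodic case. The stationarity assumption as stated there also admits the usual situation in which a non-periodic stationary process is observed on the window $[0,1]$. We ask whether exogeneity is testable in this situation. For a known law of $X$, we obtain a necessary and sufficient condition. It separates testability at the parametric rate from the existence of alternatives that can never be detected. For an unknown law, we show that stationarity does not suffice even at an Ornstein--Uhlenbeck regressor.

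Our lower bounds follow the mixture principle of \cite{Kra55}, as do those in \cite{LSP22}. The new difficulty is that every component of the mixture has to be jointly stationary. The analytic tools are classical and come from the prediction theory of Krein and de Branges, see \cite{DM76}, \cite{dB68} and \cite{BS11}. Confounding between stationary Gaussian fields is also studied in \cite{DS25}, where a scalar slope is estimated from a single realization.

Section \ref{se:model} contains the model and the test. Section \ref{se:det} treats regressors that are determined by the window, and Section \ref{se:unknown} treats unknown covariances. An example is discussed in Section \ref{se:ex}. The longer proofs are collected in the Appendix.

\section{Model and test statistic}\label{se:model}

We observe $n$ independent copies of $(X,W,Y)$, where $X$ and $W$ take values in $L_2=L_2([0,1])$ and
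\begin{equation}\label{model}
Y=\langle\beta,X\rangle+U,\qquad \beta\in L_2,\qquad E[W(t)U]=0\ \text{ for all }t\in[0,1].
\end{equation}
The hypothesis of exogeneity is $H_0$: $E[X(t)U]=0$ for all $t\in[0,1]$.

\begin{Assumption}\label{a1}
The triple $(X,W,Y)$ is centered and jointly Gaussian with $\Var(Y\mid X,W)>0$. The pair $(X,W)$ is the restriction to $[0,1]$ of a mean-square continuous, jointly stationary process on $\R$.
\end{Assumption}

For a stationary process $Z$, let $c_Z$ be its covariance function on $[-1,1]$, and let $H(Z)$ be the closed linear span of the variables $Z(t)$, $t\in[0,1]$. The instrument is \emph{relevant} if no non-zero element of $H(X)$ is orthogonal to $H(W)$. Put
\[
r(t)=E\big[W(t)(Y-E[Y\mid X])\big].
\]
Under \eqref{model}, we have $r(t)=-E[W(t)E[U\mid X]]$. For a relevant instrument, $H_0$ is thus equivalent to $r=0$.

Among the laws satisfying \eqref{model} and Assumption \ref{a1}, let $\cP_0$ consist of those satisfying $H_0$, and $\cP_1$ of those with $r\ne0$. We write $\cP_0(c)$ and $\cP_1(c)$ for the subsets with $c_X=c$. The size of a deviation from $H_0$ is measured by
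\[
\Delta=\frac{\|D\|}{(c_W(0)\,EY^2)^{1/2}},\qquad D(u)=\int_0^u r(t)\,dt .
\]
A law $Q$ is \emph{undetectable} relative to a class $\mathcal Q$ if
\[
E_Q\psi\le\sup_{P\in\mathcal Q}E_P\psi
\]
for every $n$ and every, possibly randomized, test $\psi$ based on $n$ observations.

\begin{Assumption}\label{a2}
We have $c(t)=\int e^{\ii\lambda t}\mu(d\lambda)$ for $|t|\le1$, where $\mu\neq0$ is a finite symmetric measure without atoms.
\end{Assumption}

Any symmetric measure that represents $c$ in this way is called a spectral measure of $c$. There may be several, since only $|t|\le 1$ is involved. The decisive quantity is
\begin{equation}\label{kappa}
\kappa(c)=\inf\Big\{\int_0^1\!\!\int_0^1 f(s)f(t)c(t-s)\,ds\,dt:\ f\in L_2,\ \int_0^1f(t)\,dt=1\Big\},
\end{equation}
the smallest variance with which a constant mean could be estimated linearly and without bias from one curve.

Suppose that $c_X=c$ is known and $\kappa(c)>0$. By Lemma \ref{krein}, there are variables $\xi_j\in H(X)$ with
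\begin{equation}\label{controls}
E[\xi_jX(t)]=t^{j-1},\qquad t\in[0,1],\ j\ge 1.
\end{equation}
They are known linear functionals of the curve, namely those used to fit a polynomial trend by generalized least squares. The key fact is Proposition \ref{smooth}. By stationarity alone, $\xi_1,\dots,\xi_m$ capture the regression of $V(u)=\int_0^uW(t)dt$ on $X$ up to an error of order $1/m$, whatever the instrument is.

Let $\hat Y_i$ and $\hat V_i(u)$ be the least squares residuals of $Y_i$ and $V_i(u)$ on the $m$ regressors \eqref{controls}, and let $k=n-m$. With $0/0=0$, define
\[
\hat D=\frac1k\sum_{i=1}^n\hat Y_i\hat V_i,\qquad
\hat s^2=\Big(\frac1k\sum_{i=1}^n\hat Y_i^2\Big)\Big(\frac1n\sum_{i=1}^n\|W_i\|^2\Big),\qquad
T_n=\frac{\sqrt k\,\|\hat D\|}{\hat s}.
\]

\begin{theo}\label{positive}
Let $c$ satisfy Assumption \ref{a2} and $\kappa(c)>0$, and let $\gamma\in(0,1/2)$. There are constants $K$ and $L$, depending only on $c$ and $\gamma$, such that whenever $\sqrt n\le m\le n/2$,
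\[
\sup_{P\in\cP_0(c)}P(T_n>K)\le\gamma,\qquad
\inf_{P\in\cP_1(c):\,\Delta\ge L/\sqrt n}P(T_n>K)\ge1-\gamma .
\]
The test is consistent against all of $\cP_1(c)$, and no test attains a separation rate $o(n^{-1/2})$. If moreover $m/\sqrt n\to\infty$, the critical value $\gamma^{-1/2}$ gives asymptotic level $\gamma$ uniformly over $\cP_0(c)$.
\end{theo}

\begin{proof}
We may assume $c_W(0)>0$. Let $\tilde Y,\tilde V$ be the population residuals of $Y,V$ on $\xi_1,\dots,\xi_m$, and let $s^2=c_W(0)E\tilde Y^2$. These residuals are independent of the regressors. By rotation invariance, $\sum_i\hat Y_i\hat V_i$ and $\sum_i\hat Y_i^2$ are distributed as sums of $k$ independent copies of $\tilde Y\tilde V$ and $\tilde Y^2$.

Hence $E\hat D-D=E[\eta V]$ with $\eta=E[\tilde Y\mid X]$. The variable $\eta$ is orthogonal to $\xi_1,\dots,\xi_m$, so Proposition \ref{smooth} gives $\|E\hat D-D\|\le C_0s/m$. Moreover, $\Var(\tilde Y\tilde V(u))\le2E\tilde Y^2\,EV(u)^2\le2u^2s^2$. Therefore
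\begin{equation}\label{mse}
k\,E\|\hat D-D\|^2\le\Big(\frac23+\frac{C_0^2k}{m^2}\Big)s^2\le C_1s^2,\qquad C_1=1+C_0^2 .
\end{equation}
A non-negative quadratic form $q$ in centered Gaussian variables with $Eq=1$ satisfies $Ee^{-xq}\le(1+2x)^{-1/2}$ for $x>0$. Taking $x=1/(2\delta)$ gives $P(q\le\delta)\le\sqrt{e\delta}$. We apply this to both factors of $\hat s^2$. Under $H_0$ we have $D=0$, and so
\[
P(T_n>K)\le2\sqrt{e\delta}+C_1(K\delta)^{-2},
\]
which is at most $\gamma$ for suitable $\delta$ and $K$.

Under the alternative, $\|D\|\ge\Delta s$. Thus $T_n\le K$ implies $\|\hat D-D\|\ge\Delta s/2$ or $\hat s\ge\sqrt k\Delta s/(2K)$. Since $E\hat s\le s$, we get
\[
P(T_n\le K)\le\frac{4C_1}{k\Delta^2}+\frac{2K}{\sqrt k\,\Delta}.
\]
As $k\ge n/2$, the statements on the power follow. Both factors of $\hat s^2$ have relative variance at most $2/k$, so $\hat s/s\to1$ in probability, uniformly. Together with \eqref{mse} and Markov's inequality, this proves the last statement.

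For optimality, let $X'$ be an independent copy of $X$ and $\varepsilon$ an independent standard normal variable. Take $W=X+X'$ and $Y=U=\rho(X(0)-X'(0))+\varepsilon$. Then $r=-\rho c$, so $\Delta$ is of exact order $|\rho|$ as $\rho\to0$. By Lemma \ref{gauss}(a), the sample is within $|\rho|\sqrt{2nc(0)}$ in total variation of the sample for $\rho=0$.
\end{proof}

No bound on $\beta$, no source condition and no lower bound on the strength of the instrument is needed for the level.

\section{Regressors that are determined by the window}\label{se:det}

Let $c$ satisfy Assumption \ref{a2} and $\kappa(c)=0$. By Lemma \ref{krein}, the curve on $[0,1]$ then determines $X$ on the whole line. In particular, the residual $R=W-E[W\mid X]$ is stationary. We will refer repeatedly to the design
\begin{equation}\label{design}
W=X+X'+N,\qquad U=\rho\,(X(0)-X'(0))+\varepsilon,\qquad\rho\neq0 .
\end{equation}
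Here $X'$ is a copy of $X$, $N$ is an Ornstein--Uhlenbeck process of arbitrarily small positive variance, $\varepsilon$ is standard normal, and $X,X',N,\varepsilon$ are independent. The instrument is valid and relevant, and $r=-\rho c$.

\begin{theo}\label{negative}
Let $c$ satisfy Assumption \ref{a2} and $\kappa(c)=0$.
\begin{itemize}
\item[(a)] For all $\beta$ and $\rho$, the alternative \eqref{design} is undetectable relative to $\cP_0(c)$.
\item[(b)] Suppose that $\supp\mu=\R$. Let $Q\in\cP_1(c)$ be such that $c_R$ has a spectral measure without atoms. If $\kappa(c_R)>0$, then $Q$ is undetectable relative to $\cP_0(c)$. If $\kappa(c_R)=0$, then for every $\gamma\in(0,1)$ there are tests of level $\gamma$ over $\cP_0(c)$ that are consistent against $Q$.
\end{itemize}
\end{theo}

Under Assumption \ref{a2}, Theorems \ref{positive} and \ref{negative} show that \emph{every alternative in $\cP_1(c)$ is detectable if and only if $\kappa(c)>0$}. The lower bound replaces the low frequencies of $R$ by a randomly filtered version of $X$. This preserves stationarity and turns the source of the endogeneity into a function of the observed regressor. The test in part (b) extrapolates both curves exactly. Its only purpose is to show that the condition $\kappa(c_R)>0$ is sharp.

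\section{Generalization to unknown covariance functions}\label{se:unknown}

If $c_X$ is unknown, one might hope to verify $\kappa(c_X)>0$ from the data and then proceed as in Section \ref{se:model}. After all, a single curve reveals the roughness of a Mat\'ern process exactly. We show that no such procedure exists. Let $\cH$ denote the reproducing kernel Hilbert space of $c(t-s)$ on $[0,1]$.

\begin{Assumption}\label{a3}
Assumption \ref{a2} holds, $\kappa(c)>0$, and $\cH$ is invariant under multiplication by $t$.
\end{Assumption}

This holds if $c$ has a spectral density between two positive multiples of $(1+\lambda^2)^{-s}$, where $s>1/2$. Then $\cH$ is the Sobolev space $H^s[0,1]$ and $\kappa(c)=\|1\|_\cH^{-2}$. All Mat\'ern covariances are included.

\begin{theo}\label{unknown}
Let $Q\in\cP_1(c)$, where $c$ satisfies Assumption \ref{a3}. Suppose that $W=aX+R$ with a constant $a\ne0$, where $R$ is independent of $X$ and $c_R$ has a spectral measure without atoms. Then $Q$ is undetectable relative to $\cP_0$. This remains true if $\cP_0$ is restricted to laws under which the instrument is relevant and the law of $X$ is equivalent to its law under $Q$.
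\end{theo}

The proof starts from an expansion of $X$ into independent sinusoids at non-harmonic frequencies. We delete one very high frequency and move $2n$ of its neighbors at random. The process stays stationary, and $n$ curves cannot reveal the deletion. The deletion creates a direction of zero variance. An arbitrarily small filtered copy of $R$, added to $X$, can then be read off exactly in this direction.

\section{Finite sample properties in an example}\label{se:ex}

Consider the design \eqref{design} with $c(t)=\exp(-|t|^p)$, $0<p\le2$. For $p<2$, the spectral density is a symmetric stable density, so Assumption \ref{a3} holds with $s=(1+p)/2$. For $p=2$ and $g\in L^2(\mu)$, the Fourier transform of $g\,d\mu$ is entire and cannot vanish on an interval unless $g=0$. Lemma \ref{krein} then gives $\kappa(c)=0$. The results above yield the following picture.

\begin{center}
\begin{tabular}{c|c|c}
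 & $c_X$ known & $c_X$ unknown\\ \hline
$0<p<2$ & power $\to1$ if $\sqrt n\,|\rho|\to\infty$ & power $\le$ size for all $n,\rho$\\
$p=2$ & power $\le$ size for all $n,\rho$ & power $\le$ size for all $n,\rho$
\end{tabular}
\end{center}

For $p=1$, we have $\kappa(c)=2/3$. With $h(t)=t^{j-1}$, the regressors \eqref{controls} are
\[
\xi_j=\tfrac12\langle h-h'',X\rangle+\tfrac12\big(h(0)-h'(0)\big)X(0)+\tfrac12\big(h(1)+h'(1)\big)X(1).
\]

\section{Concluding remarks}

Periodicity makes exogeneity testable without further knowledge. Stationarity with a known covariance and a continuous spectrum does so exactly if $\kappa(c)>0$, and stationarity alone does not. In particular, every test that is consistent against one of the alternatives in Theorem \ref{unknown} has size over $\cP_0$ tending to one. This does not contradict limit theorems under a fixed null distribution such as those in \cite{DBJ}.

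The negative results carry over to every larger, non-Gaussian null hypothesis. By Lemma \ref{gauss}(a), they also hold if $\beta$ is required to be a trigonometric polynomial, so smoothness without a known bound does not help. We have not classified non-periodic covariances all of whose spectral measures have atoms. For unknown $c_X$, instruments outside Theorem \ref{unknown}, such as lagged regressors, also remain open.

\appendix

\section{Auxiliary results}

Let $e_z(t)=e^{\ii z(t-1/2)}$ and $\hat f(z)=\int_0^1fe_z\,dt$. The set $\cE$ of all $\hat f$ with complex $f\in L_2$ is the Paley--Wiener space of exponential type $1/2$. With $F$, it contains $F^*(z)=\overline{F(\bar z)}$ and the quotients $F_z(\lambda)=(F(\lambda)-F(z))/(\lambda-z)$. We write $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$ and $X(t)=\int e_\lambda(t)M(d\lambda)$ for the spectral representation. Thus $\int fX\,dt=\int\hat f\,dM$ has variance $\|\hat f\|_\mu^2$. Real variables correspond to Hermitian integrands, that is, $g(-\lambda)=\overline{g(\lambda)}$.

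Hilbert spaces are complexified where necessary. A continuous function $h$ belongs to $\cH$ if and only if $|\int fh\,dt|\le C\|\hat f\|_\mu$ for all $f$, and the smallest such $C$ is $\|h\|_\cH$. The covariance operator $\Gamma$ of $X$ has dense range in $\cH$ and satisfies $\langle\Gamma f,h\rangle_\cH=\langle f,h\rangle$.

The first lemma is a form of Krein's alternative, see \cite{DM76} and \cite[Section 2]{BS11}. We include the classical argument for the version we need.

\begin{lemma}\label{krein}
Under Assumption \ref{a2}, each of the following statements is equivalent to $\kappa(c)>0$.
\begin{itemize}
\item[(i)] $\cE$ is not dense in $L^2(\mu)$.
\item[(ii)] For some $z_0\in\C$, the functional $F\mapsto F(z_0)$ is bounded on $(\cE,\|\cdot\|_\mu)$.
\item[(iii)] For some $C$, we have $|F(z)|\le Ce^{C|z|}\|F\|_\mu$ for all $F\in\cE$ and $z\in\C$.
\end{itemize}
If they hold, $\cH$ contains all polynomials, and $\lambda\mapsto e_\lambda$ is a continuous map into $\cH$. If they fail, $\mu$ is the only spectral measure of $c$.
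\end{lemma}

\begin{proof}
The condition $\kappa(c)>0$ is (ii) with $z_0=0$, which follows from (iii). Under (i) or (ii), there is an $h\neq0$ with $h/(1+|\lambda|)\in L^2(\mu)$ and
\begin{equation}\label{annih}
\int F_zh\,d\mu=0\qquad\text{for all }F\in\cE,\ z\notin\R .
\end{equation}
This is clear under (i). Under (ii), write $F(z_0)=\int Fg\,d\mu$ with $g\in L^2(\mu)$. Letting $f$ concentrate at $1/2$ extends this identity to $F=1$. It then applies to $(\lambda-z_0)F_z=F-F(z)+(z-z_0)F_z$. Hence $h=(\lambda-z_0)g$ satisfies \eqref{annih}, and $h\ne0$ because $\mu$ has no atoms.

Since $\cE$ is invariant under $F\mapsto F^*$, we may take $h$ real. Put $G(z)=\int h\,d\mu/(\lambda-z)$. By \eqref{annih},
\begin{equation}\label{FG}
|F(z)G(z)|=\Big|\int\frac{Fh}{\lambda-z}\,d\mu\Big|\le C\,\frac{1+|z|}{|\Im z|}\,\|F\|_\mu .
\end{equation}
In the upper half-plane, $G$ is a non-zero difference of two functions with non-negative imaginary part, so it is of bounded type. In the variable $w=(z-\ii)/(z+\ii)$, the means of $|\log|G||$ over the circles $|w|=x$ therefore stay bounded as $x\to1$. We have $1-|w|\le2/|z+\ii|$ and $|dw/dz|^2=4/|z+\ii|^4$. Thus the area integral of $|\log|G||$ over $\{\Im z>0,\ \ell\le|z+\ii|\le2\ell\}$ is $O(\ell^3)$. By summation and symmetry, the same bound holds over $\{|z|\le2\ell\}$ for $\ell\ge1$. For $|z|\le\ell$, average the subharmonic function $\log|F|$ over the disc of radius $\ell$ around $z$ and use \eqref{FG}. This gives (iii).

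Under (iii), Montel's theorem shows that the unit ball of $(\cE,\|\cdot\|_\mu)$ is relatively compact in $L^2(\mu|_{[-\ell,\ell]})$. For large $\ell$ this space is infinite-dimensional, so (i) follows. The claims about $\cH$ follow from (iii) and Cauchy's estimates.

Finally, let $\mu'\neq\mu$ be another spectral measure. Then $\mu-\mu'$ annihilates $\cE$, so (i) holds for $(\mu+\mu')/2$. The implication from (i) to (iii) did not use the absence of atoms, and hence $\kappa(c)>0$.
\end{proof}

\begin{prop}\label{smooth}
Let Assumptions \ref{a1} and \ref{a2} hold with $c_X=c$ and $\kappa(c)>0$. There is a constant $C_0$, depending only on $c$, such that every $\eta\in H(X)$ orthogonal to $\xi_1,\dots,\xi_m$ satisfies
\[
|E[\eta V(u)]|\le\frac{C_0}{m}\big(c_W(0)\,E\eta^2\big)^{1/2},\qquad u\in[0,1].
\]
\end{prop}

\begin{proof}
A dense subspace meets a closed subspace of finite codimension in a dense subset of the latter. We may therefore assume $\eta=\langle f,X\rangle$, where $f$ is orthogonal to all polynomials of degree less than $m$. Then $g(t)=\int_0^tf$ vanishes at $0$ and $1$, and $|\hat g(\lambda)|=|\hat f(\lambda)/\lambda|$. Write $c_{WX}(t-s)=E[W(s)X(t)]$. Since $E[X(t)V(u)]=\int_{t-u}^tc_{WX}$, integration by parts gives
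\begin{equation}\label{parts}
E[\eta V(u)]=E\big[\langle g,X\rangle\,(W(u)-W(0))\big].
\end{equation}
The function $\hat f$ has a zero of order at least $m$ at the origin. Take $\ell=m/(eC)$ with $C$ from Lemma \ref{krein}(iii). The Schwarz lemma on $\{|z|\le e\ell\}$ gives
\[
|\hat f(\lambda)/\lambda|\le\ell^{-1}e^{-m}Ce^{Ce\ell}\|\hat f\|_\mu=C\ell^{-1}\|\hat f\|_\mu,\qquad|\lambda|\le\ell .
\]
Consequently $\|\hat g\|_\mu^2\le\ell^{-2}(C^2c(0)+1)\|\hat f\|^2_\mu$. Now apply the Cauchy--Schwarz inequality in \eqref{parts}.
\end{proof}

We also use three standard facts on Gaussian measures, see \cite[Chapter 2]{Bog98} for background.

\begin{lemma}\label{gauss}
\begin{itemize}
\item[(a)] Let $\sigma>0$ and let $\varepsilon$ be standard normal and independent of $(X,W,\eta,\eta')$. Samples of size $n$ from $(X,W,\eta+\sigma\varepsilon)$ and $(X,W,\eta'+\sigma\varepsilon)$ differ by at most $(nE(\eta-\eta')^2)^{1/2}/\sigma$ in total variation.
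\item[(b)] Let $\mathcal N$ be a centered Gaussian measure with Cameron--Martin space $\mathcal K$. A centered Gaussian measure whose covariance differs from that of $\mathcal N$ by an element of $\mathcal K\otimes\mathcal K$ of norm $\delta\le1/2$ is within $\delta$ of $\mathcal N$ in total variation.
\item[(c)] For $h\in\mathcal K$ and $0\le\chi\le1$, we have $\int\chi(x+h)\,d\mathcal N\le e^{\|h\|_{\mathcal K}^2/2}(\int\chi\,d\mathcal N)^{1/2}$. If $\Pi\ll\mathcal N$ is a probability measure, its shift by $h/k$ converges to $\Pi$ in total variation as $k\to\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
Parts (a) and (b) follow from Pinsker's inequality, using $x-\log(1+x)\le x^2$ for $|x|\le1/2$ in (b). Part (c) follows from the Cameron--Martin formula, together with the Cauchy--Schwarz inequality and the approximation of $d\Pi/d\mathcal N$ by bounded continuous functions.
\end{proof}

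Suppose that a law satisfies Assumption \ref{a1} and $r=0$. Then $Y-E[Y\mid X]$ is independent of $(X,W)$, and $E[Y\mid X]$ is a limit of variables $\langle\beta,X\rangle$ with trigonometric polynomials $\beta$. By part (a), the law is a total variation limit of elements of $\cP_0$ with the same law of $(X,W)$. In the lower bounds, we may therefore use any such law as a null distribution.

\begin{proof}[Proof of Proposition \ref{periodic}]
Each cosine or sine coefficient of $W$ is a linear combination of the coefficients of $X$ at the same frequency plus an error independent of $X$. The covariance of this error with $Y$ is the corresponding Fourier coefficient of $r$. Under $H_0$, the error is independent of $(X,Y)$. The $t$-test for adding $Y$ to this regression is then exact, where we drop vanishing regressors and do not reject if the statistic is undefined. It is consistent if the coefficient of $r$ is non-zero. Enumerate the coefficients by $j\geq 1$, and reject if for some $j$ the $j$th test rejects at level $2^{-j}\gamma$.
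\end{proof}

\section{Proof of Theorem \ref{negative}}

Throughout this section $\kappa(c)=0$. By Lemma \ref{krein}, every stationary extension of $X$ has spectral measure $\mu$, and every $\int g\,dM$ with $g\in L^2(\mu)$ is a known function of the observed curve. Hence $E[W(t)\mid X]=\int e_\lambda(t)a(\lambda)\,dM$, where $a\in L^2(\mu)$ is the density of the cross-spectral measure with respect to $\mu$.

\begin{prop}\label{filter}
Let $R=\int e_\lambda\,dM'$ have a spectral measure $\nu$ without atoms, and let $\kappa(c_R)>0$. Let $M$, $M'$ and a standard normal $\varepsilon$ be independent, and put
\[
W=\int e_\lambda a\,dM+R,\qquad Y=\xi+\int g\,dM'+\sigma\varepsilon .
\]
Here $\xi\in H(X)$, $\sigma>0$, and $a\in L^2(\mu)$ and $g\in L^2(\nu)$ are Hermitian. If $g$ vanishes outside $\supp\mu$, the law of $(X,W,Y)$ is undetectable relative to $\cP_0(c)$.
\end{prop}

\begin{proof}
Fix $n$. By Lemma \ref{gauss}(a), we may assume $g=g_11_S$, where $g_1$ is continuous and Hermitian and $S=\supp\mu\cap[-\ell,\ell]$. Put $\nu_0=\nu|_S$ and $R^\infty=\int_{S^c}e_\lambda\,dM'$.

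Since $\sigma>0$, the Cameron--Martin space $\mathcal K$ of $(R,Y-\xi)$ is the product of that of $R$ with $\R$, up to an equivalent norm. By Lemma \ref{krein} applied to $c_R$, the map $h(\lambda)=(e_\lambda,g_1(\lambda))$ is continuous into $\mathcal K$. The covariance of $(R,Y-\xi)$ is that of $(R^\infty,\sigma\varepsilon)$ plus
\[
\Sigma=2\Re\int_0^\ell h\otimes\bar h\,d\nu_0\in\mathcal K\otimes\mathcal K .
\]

Divide $(0,\ell]$ into $d$ intervals of equal length, and keep those intervals $I_p$ with $\nu_0(I_p)>0$. As $\nu$ has no atoms, their interiors meet $\supp\mu$, so $\mu(I_p)>0$. For complex numbers $v_p$, define
\begin{gather*}
J_p=\Big(\frac{\nu_0(I_p)}{\mu(I_p)}\Big)^{1/2}\int_{I_p}h\,dM,\\
(W^v,Y^v)=\Big(\int e_\lambda a\,dM+R^\infty,\ \xi+\sigma\varepsilon\Big)+2\Re\sum_pv_pJ_p .
\end{gather*}
The process $W^v$ is a filtered version of $X$ plus an independent stationary process, and $Y^v-\sigma\varepsilon\in H(X)$. For every $v$, the triple $(X,W^v,Y^v)$ thus satisfies Assumption \ref{a1} and $r=0$.

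Now draw the $v_p$ independently from the circular complex normal law with $E|v_p|^2=1$, once for the whole sample. Given $X_1,\dots,X_n$, the vector $(W^v_i,Y^v_i)_{i\le n}$ is Gaussian with the same mean as $(W_i,Y_i)_{i\le n}$. In block $(i,j)$, the two conditional covariances differ by
\[
2\Re\sum_pJ_{p,i}\otimes\bar J_{p,j}-1_{\{i=j\}}\Sigma .
\]
As $d\to\infty$, the expectation of this difference tends to zero in $\mathcal K\otimes\mathcal K$, because $h$ is uniformly continuous on $[0,\ell]$. The summands are independent over $p$, so the variance is at most
\[
4\sum_pE\big[\|J_{p,i}\|^2\|J_{p,j}\|^2\big]\le12\sup_{[0,\ell]}\|h\|^4\sum_p\nu_0(I_p)^2 .
\]
This tends to zero since $\nu$ has no atoms. By Lemma \ref{gauss}(b), the mixture of null samples converges in total variation to the sample from $(X,W,Y)$. Its rejection probability is at most the size of the test, which proves the claim.
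\end{proof}

\paragraph{The undetectable alternatives.}
In part (a), we have $a=1$ and $R=X'+N$, and $\kappa(c_R)\ge\kappa(c_N)>0$. Let $\nu$ be the sum of $\mu$ and the usual spectral measure of $N$. The projection of $-\rho X'(0)$ on the span of $M'$ is $\int g\,dM'$ with $g=-\rho e_\lambda(0)\,d\mu/d\nu$, which vanishes outside $\supp\mu$. The remainder is independent of $(M,M')$ and can be absorbed into $\sigma\varepsilon$. So Proposition \ref{filter} applies. In part (b) with $\kappa(c_R)>0$, it applies with $\xi=E[Y\mid X]$ and $\int g\,dM'=E[Y\mid R]$.

\paragraph{The case $\kappa(c_R)=0$.}
Let $a$ be the filter belonging to $Q$, and regard $R=W-\int e_\lambda a\,dM$ as a statistic. Under every $P\in\cP_0(c)\cup\{Q\}$, the pair $(X,R)$ is jointly stationary on $\R$. Write $R=\int e_\lambda\,dM'$, with spectral measure $\nu_P$. Let $\pi_P\ll\mu$ be the cross-spectral measure of $R$ and $X$, so that $\pi_Q=0$. We construct an event that has probability one under $Q$ and has positive probability under $P$ only if $\pi_P=0$.

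By Lemma \ref{krein}(ii), there are $F_k=\hat f_k$ with $F_k(-\ii)=1$ and $\|F_k\|_{\nu_Q}\le4^{-k}$. The event $A_1=\{2^k\int f_kR\,dt\to0\}$ has probability one under $Q$. Let $\cP'$ be the set of $P$ as above with $P(A_1)>0$. Gaussian variables with unbounded variances cannot converge to zero with positive probability. Hence
\[
C_P=1+\nu_P(\R)^{1/2}+\sup_k2^k\|F_k\|_{\nu_P}<\infty,\qquad P\in\cP'.
\]
On bounded functions, consider the seminorm $\|G\|_*=\sup_{P\in\cP'}\|G\|_{\nu_P}/C_P$. Multiplication by $b(\lambda)=(\lambda-\ii)/(\lambda+\ii)$ preserves it. For $G\in\cE$, the functions $b\,(G-G(-\ii)F_k)$ lie in $\cE$ and converge to $bG$ in this seminorm. The closure of $\cE$ is therefore invariant under multiplication by $b$.

Fix a Hermitian $G\in\cE\setminus\{0\}$, and approximate each $b^jG$, $j\geq 0$, geometrically fast by elements of $\cE$. This exhibits $R^{(j)}=\int b^jG\,dM'$ as the almost sure limit of a sequence of statistics that does not depend on $P\in\cP'$. The variables $X^{(j)}=\int b^j\,dM$, $j\in\mathbb Z$, are statistics as well. Together they form a real stationary Gaussian sequence, and for every $l\in\mathbb Z$,
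\[
\frac1J\sum_{j=1}^JR^{(j)}X^{(j+l)}\longrightarrow\int Gb^{-l}\,d\pi_P\qquad P\text{-almost surely}.
\]
Indeed, the limit exists by Birkhoff's theorem. The variance of the average tends to zero by Isserlis' formula and Wiener's lemma, since $\mu$ and $\pi_P$ have no atoms.

Let $A_2$ be the event that all these limits are zero. Then $Q(A_1\cap A_2)=1$. If $P(A_1\cap A_2)>0$, then $G\,d\pi_P=0$, and so $\pi_P=0$ because $G$ has only countably many zeros. For such a $P\in\cP_0(c)$, the process $R$ is uncorrelated with $X$ and with $U$, hence independent of $Y$. Under $Q$, in contrast, $E[R(t)Y]=r(t)$, so $Y$ is correlated with $\langle f,R\rangle$ for some $f$. Reject if the first observation lies in $A_1\cap A_2$ and the exact level $\gamma$ correlation test for $Y$ and $\langle f,R\rangle$ rejects. This test has level $\gamma$ and is consistent against $Q$. \hfill$\Box$

\section{Proof of Theorem \ref{unknown}}

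Fix $n$ and put $d=2n$. The operator $(\tau h)(t)=\ii(t-1/2)h(t)$ is bounded on $\cH$ by the closed graph theorem, and $e^{\theta\tau}e_\lambda=e_{\lambda+\theta}$. Put $u_\lambda=e_\lambda/\|e_\lambda\|_\cH$.

By Lemma \ref{krein}, the closure of $\cE$ in $L^2(\mu)$ is a de Branges space that is symmetric about the origin. Its reproducing kernel at real points is $\langle e_\lambda,e_\omega\rangle_\cH$. We use the following consequence of \cite[Theorems 22, 23 and 47]{dB68}, see also \cite[Chapter 6]{DM76}. There are real entire functions $A$ and $B$, one even and one odd, such that
\begin{equation}\label{CD}
(\lambda-\omega)\langle e_\lambda,e_\omega\rangle_\cH=B(\lambda)A(\omega)-A(\lambda)B(\omega),\qquad\lambda,\omega\in\R,
\end{equation}
and such that $(u_\lambda)_{\lambda\in\Lambda}$ is an orthonormal basis of $\cH$, where $\Lambda=-\Lambda$ is the set of real zeros of $B$. In particular, $\sum_{\lambda\in\Lambda}\|e_\lambda\|_\cH^{-2}=c(0)$.

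\begin{lemma}\label{blocks}
Let $q(\lambda,\omega)=\langle\tau u_\lambda,u_\omega\rangle_\cH$. There is a sequence of blocks $0<\omega_0<\dots<\omega_d$ in $\Lambda$, with $\omega_0\to\infty$, along which
\[
q(\omega_j,\omega_0)\to q_j\in\R\setminus\{0\},\qquad q(-\omega_j,\omega_0)\to0,\qquad j=1,\dots,d .
\]
\end{lemma}

\begin{proof}
For distinct $\lambda,\omega\in\Lambda$, differentiating \eqref{CD} gives $\|e_\omega\|_\cH^2=B'(\omega)A(\omega)$ and $\langle\tau e_\lambda,e_\omega\rangle_\cH=B'(\lambda)A(\omega)/(\lambda-\omega)$. Thus $q(\lambda,\omega)$ is real, and
\begin{equation}\label{qq}
q(\lambda,\omega)q(\omega,\lambda)=-\frac1{(\lambda-\omega)^2},\qquad
|q(-\lambda,\omega)|=\frac{|\lambda-\omega|}{\lambda+\omega}\,|q(\lambda,\omega)|,
\end{equation}
the latter for $\lambda,\omega>0$. Since $|q|\le\|\tau\|$, distinct points of $\Lambda$ are at least $1/\|\tau\|$ apart.

By Kahane's theorem \cite{Kah57}, the exponentials of a separated set of upper uniform density less than $1/(2\pi)$ form a Riesz sequence in $L_2$. Suppose that the diameter of $d+1$ consecutive points of $\Lambda$ tends to infinity with their position. For $\omega\notin\Lambda$, the set $\Lambda\cup\{\omega\}$ then has upper uniform density zero. This contradicts the fact that $e_\omega\in\cH$ lies in the closed span of $(e_\lambda)_{\lambda\in\Lambda}$ in $L_2$. So there are blocks of bounded diameter with $\omega_0\to\infty$. The claim follows from \eqref{qq} along a subsequence.
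\end{proof}

For such a block, let $\cH_0$ be the span of $u_{\pm\omega_0},\dots,u_{\pm\omega_d}$. We can write
\[
X=X^\perp+2\Re\sum_{l=0}^d\zeta_lu_{\omega_l},
\]
where the $\zeta_l$ are independent circular complex normal variables with $E|\zeta_l|^2=1$. The process $X^\perp$ is independent of them and has Cameron--Martin space $\cH_0^\perp$. As a sum of independent sinusoids, it is stationary. For $\theta\in[0,1]^d$, define
\[
X^\theta=X^\perp+S,\qquad S=2\Re\sum_{j=1}^d\zeta_je^{\theta_j\tau}u_{\omega_j}.
\]
This process is stationary as well. The frequency $\omega_0$ has been deleted, and each other $\omega_j$ has been moved to $\omega_j+\theta_j$. Let $\mathcal N$ be the law of $(X_1,\dots,X_n)$. Let $\Pi$ be the law of $(X_1^\theta,\dots,X_n^\theta)$, where $\theta$ is drawn uniformly, once for the whole sample.

\begin{prop}\label{hide}
Along a subsequence of the blocks, $\Pi\ll\mathcal N$ and $\int\chi\,d\Pi\to\int\chi\,d\mathcal N$ for every measurable $\chi$ with $0\le\chi\le1$.
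\end{prop}

\begin{proof}
Now let $\zeta_j\in\C^n$ collect the coefficients of the $n$ observations. The coordinates of the sample in $\cH_0$ are $\Phi_l=(\langle S_i,u_{\omega_l}\rangle_\cH)_{i\le n}$, $l=0,\dots,d$. They define a map
\[
\Phi:\R^d\times\C^{nd}\to\C^{n(d+1)},\qquad(\theta,\zeta_1,\dots,\zeta_d)\mapsto(\Phi_0,\dots,\Phi_d),
\]
between spaces of equal real dimension. It is real-linear in $\zeta$, with coefficients $\langle e^{\pm\theta_j\tau}u_{\pm\omega_j},u_{\omega_l}\rangle_\cH$. These are entire in $\theta_j$ and bounded by $e^{\|\tau\||\theta_j|}$. Along a subsequence, $\Phi$ and its derivative therefore converge locally uniformly to a real-analytic map $\Phi^\infty$ and its derivative.

At $\theta=0$, we have $\Phi_0=0$, $\Phi_l=\zeta_l$ for $l\ge1$, and
\[
\frac{\partial\Phi_0}{\partial\theta_j}=q(\omega_j,\omega_0)\zeta_j-q(-\omega_j,\omega_0)\bar\zeta_j\longrightarrow q_j\zeta_j .
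\]
If $\zeta_1,\dots,\zeta_{2n}$ is a real basis of $\C^n$, the derivative of $\Phi^\infty$ at $(0,\zeta)$ is block triangular and invertible. By analyticity, the Jacobian of $\Phi^\infty$ is non-zero almost everywhere. The same holds for $\Phi$ for all late blocks.

Given $\delta>0$, choose a compact set $\Omega$ of values $(\theta,\zeta)$ that has probability at least $1-\delta$ and on which the Jacobian of $\Phi^\infty$ does not vanish. Cover it by finitely many balls on which, for all late blocks, $\Phi$ is injective with Jacobian uniformly bounded away from zero. On the event $\Omega$, the law of $\Phi$ then has a uniformly bounded density and uniformly bounded support. It is thus dominated by a constant multiple of the standard normal law on $\C^{n(d+1)}$.

On $\Omega$, the projections of the $S_i$ on $\cH_0^\perp$ are also uniformly bounded in $\cH$. We apply Lemma \ref{gauss}(c) to $(X_i^\perp)_{i\le n}$, conditionally on $(\theta,\zeta)$, and then Jensen's inequality. This yields
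\begin{equation}\label{uac}
\int\chi\,d\Pi\le\delta+C_\delta\Big(\int\chi\,d\mathcal N\Big)^{1/2}
\end{equation}
for all $0\le\chi\le1$ and all late blocks, where $C_\delta$ does not depend on the block. The same argument for a single late block, with $\Phi$ in place of $\Phi^\infty$, gives $\Pi\ll\mathcal N$.

Finally, $E\|X^\theta-X\|^2\le8\sum_{l=0}^d\|e_{\omega_l}\|_\cH^{-2}\to0$, so $\Pi\to\mathcal N$ weakly. Approximate $\chi$ in $L^1(\mathcal N)$ by a continuous $\chi'$ with values in $[0,1]$, and apply \eqref{uac} to $|\chi-\chi'|$. This proves the convergence for $\chi$.
\end{proof}

\paragraph{Construction of the null distributions.}
Let $R=\int e_\lambda\,dM'$, with a spectral measure $\nu$ without atoms. Under $Q$, we can write $Y=E[Y\mid X]+\eta+\sigma\varepsilon$, where $\eta=E[Y\mid R]=\int g\,dM'\ne0$ and $X,M',\varepsilon$ are independent. By Lemma \ref{gauss}(a), we may replace $E[Y\mid X]$ by $\langle\beta',X\rangle$ with $\beta'\in L_2$. The map $(x,w,y)\mapsto(x,ax+w,\langle\beta',x\rangle+y)$ preserves Assumption \ref{a1} and the property $r=0$. After composing the test $\psi$ with this map, we may thus assume that the data are $(X,R,Y)$ with $Y=\eta+\sigma\varepsilon$. Denote the power of $\psi$ at this law by $p^*$.

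Let $0<\delta<\|g\|_\nu$. Let $p(\theta)$ be the rejection probability for a sample from $(X^\theta,R,Y)$, where $X^\theta$ is independent of $(M',\varepsilon)$. Apply Proposition \ref{hide} to $\psi$ with $(R_i,Y_i)_{i\le n}$ integrated out. It provides a block, fixed from now on, with $\Pi\ll\mathcal N$ and $\int p(\theta)\,d\theta\ge p^*-\delta$.

Let $\phi$ range over the countable set of compactly supported Hermitian step functions with rational jump points and values in $\mathbb Q+\ii\mathbb Q$. The process $Z_\phi=\int e_\lambda\phi\,dM'$ is jointly stationary with $R$ and takes values in $\cH$. Put
\[
\Theta_\phi=\big\{\theta:\ \operatorname{dist}\big(\eta,H(X^\theta+Z_\phi/k)\big)<\delta\ \text{ for all }k\in\mathbb N\big\}.
\]
These are Borel sets, because the distance is an infimum of continuous functions of $\theta$.

We claim that they cover $[0,1]^d$. Given $\theta$, choose a real $h\ne0$ in the $(2d+2)$-dimensional space $\cH_0$ that is orthogonal to the $2d$ functions $e_{\pm(\omega_j+\theta_j)}$. The function $F(\lambda)=\langle e_\lambda,h\rangle_\cH$ is Hermitian, entire and not identically zero, so it is non-zero $\nu$-almost everywhere. Hence $\|F\phi-g\|_\nu<\delta$ for some $\phi$. Choose real $f_l\in L_2$ with $\Gamma f_l\to h$ in $\cH$. Since $h$ is orthogonal to $\cH_0^\perp$ and to $S$, we have $\langle f_l,X^\theta\rangle\to0$ in mean square. Therefore, for every $k$,
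\[
\langle kf_l,X^\theta+Z_\phi/k\rangle\longrightarrow\langle Z_\phi,h\rangle_\cH=\int F\phi\,dM'
\]
in mean square as $l\to\infty$. This shows $\theta\in\Theta_\phi$.

Making the sets $\Theta_\phi$ disjoint, we find a $\phi$ and a set $\Theta\subset\Theta_\phi$ of positive measure on which the average of $p$ is at least $p^*-\delta$. For $\theta$ uniform on $\Theta$, the law of $(X^\theta_i)_{i\le n}$ is still absolutely continuous with respect to $\mathcal N$. Let $p_k(\theta)$ be the rejection probability for $(X^\theta+Z_\phi/k,R,Y)$. Apply Lemma \ref{gauss}(c) conditionally on the $n$ copies of $(Z_\phi,R,Y)$. It shows that the average of $p_k$ over $\Theta$ converges to that of $p$. Hence
\begin{equation}\label{pick}
p_k(\theta)\ge p^*-2\delta\qquad\text{for some }\theta\in\Theta\text{ and }k\in\mathbb N .
\end{equation}
Put $X^*=X^\theta+Z_\phi/k$ and $Y^*=E[\eta\mid X^*]+\sigma\varepsilon$. The triple $(X^*,R,Y^*)$ satisfies Assumption \ref{a1} and $r=0$. By Lemma \ref{gauss}(a), its rejection probability is at least $p^*-2\delta-\sqrt n\,\delta/\sigma$. As $\delta$ is arbitrary, $Q$ is undetectable.

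\paragraph{Equivalence and relevance.}
For bounded, compactly supported $\varphi$, define a trace class operator on $\cH$ by $K[\varphi]h=\int\langle h,e_\lambda\rangle_\cH\,e_\lambda\varphi\,d\nu$. Then
\[
\Var\langle f,X^*\rangle=\big\langle(G_\theta+K[|\phi|^2/k^2])\Gamma f,\Gamma f\big\rangle_\cH ,
\]
where $G_\theta\ge0$ differs from the identity by an operator of finite rank. We have $\nu(\phi\ne0)>0$, because $\delta<\|g\|_\nu$. For $h\ne0$, the function $\langle h,e_\lambda\rangle_\cH$ has only isolated zeros. So the operator in the display is injective, and hence invertible. By the Feldman--H\'ajek theorem, the laws of $X^*$ and $X$ are equivalent. Moreover, $\langle f,X^*\rangle\mapsto\Gamma f$ extends to an isomorphism from $H(X^*)$ onto $\cH$.

In the original coordinates the instrument is $aX^*+R$. Its covariance with $\langle f,X^*\rangle$ is the function $aG_\theta(1/k)\Gamma f$, where
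\[
G_\theta(z)=G_\theta+K\big[z^2|\phi|^2+z\bar\phi/a\big].
\]
The instrument is therefore relevant if $G_\theta(1/k)$ is invertible. For large real $z$, the function in brackets has positive real part on $\{\phi\neq0\}$, so $G_\theta(z)$ is injective and thus invertible. By the analytic Fredholm theorem, $G_\theta(z)$ is invertible outside a discrete subset of $\C$. For each $\theta$, it follows that $G_\theta(1/k)$ is invertible for all large $k$. The measure of the exceptional values of $\theta$ thus tends to zero as $k\to\infty$, and they can be avoided in \eqref{pick}. \hfill$\Box$

\end{document}
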